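# On the support recovery of decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso and marginal regression (MR) have exact incoherence conditions that say how much correlation among the features they tolerate. No such theory is available for decision trees, because each split changes the distribution of the features. We develop one for Gaussian designs. Consider a tree that picks its split variable by marginal correlation, as conditional inference trees do. We show that it avoids the irrelevant features at every depth and for every regression function if and only if the Lasso incoherence condition holds. For CART the same statement is false outside degenerate designs. CART does recover the support of every additive function, and of every monotone function with arbitrary interactions, under explicit incoherence conditions that involve neither the depth nor the size of the effects. In the additive case our condition has the optimal constant, approximately 1.288. With a simple stopping rule, the tree grown on a sample coincides with high probability with the tree grown on the relevant features alone.

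**Keywords:** Support recovery; decision trees; CART; marginal regression; irrepresentable condition; log-concavity

## 1 Introduction

A decision tree is often read as a variable selector: the features on which it splits are reported as important. This reading is in doubt when irrelevant features are correlated with relevant ones (Strobl et al., 2008). For the Lasso, the corresponding question is settled by the irrepresentable condition, also called *Lasso incoherence* (Zhao and Yu, 2006; Wainwright, 2009).

Kazemitabar, Amini and Talwalkar (2019) studied MR, which resembles a single step of tree growing. They characterized its uniform support recovery in linear models through *MR incoherence* and the spread $R$ of the coefficients. They also organized filters and their iterated versions, called wrappers, by truthfulness conditions. Finally, they proposed an extension to impurity scores and additive models, with $R$ replaced by the spread of the derivatives.

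Here we treat the whole tree. The obstacle is that a node sees the design conditioned on a box. That law is no longer Gaussian, its variances can be arbitrarily unequal, and the box depends on the unknown regression function. We show that conditions on the original covariance matrix nevertheless control all nodes at once.

- **Lasso incoherence survives conditioning on any convex set of the relevant features.** It is therefore necessary and sufficient for a tree that runs MR at each node to avoid irrelevant features. The regression function is arbitrary (Theorem 1).
- **CART has no such guarantee.** It can be misled as soon as one irrelevant feature depends on two relevant ones, however weakly (Proposition 1).
- **CART recovers the support of all additive and all monotone functions** when the row sums of absolute correlations are below an absolute constant. No smoothness, bound on the spread, or marginal signal condition is needed (Theorem 2).
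- **These conclusions hold under sampling**, with logarithmic dependence on the number of features (Theorem 3).

**Related work.** The results we know of that keep a deep greedy tree on the support assume independent features, or independence between the relevant and irrelevant ones (Scornet et al., 2015; Wager and Walther, 2015; Behr et al., 2022; Tan et al., 2024). Xu, Cai and Tan (2026) allow dependence by assuming that relevant split signals dominate irrelevant ones. We derive a separation of that kind from the covariance matrix. Scornet (2023) identifies the limit of impurity importance for independent features and works out a correlated example. Blanc et al. (2020) study greedy trees for monotone functions under product measures. Prediction bounds for CART do allow dependence (Chi et al., 2022; Klusowski and Tian, 2024), but they do not say which features are used.

Screening by a single stump is analyzed by Kazemitabar et al. (2017) and Klusowski and Tian (2021). At the root, Theorem 1 reduces to the argument of Tropp (2004) for matching pursuit. The same condition governs orthogonal least squares (Soussen et al., 2013) and the Lasso in Gaussian single-index models (Neykov et al., 2016).

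**Notation.** We write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. The variable $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$. We put $\bar\Phi=1-\Phi$ and $V=\Phi\bar\Phi$. A subscript $A$ on $\mathrm{Cov}$, $\mathrm{Var}$ or $\mathrm{sd}$ means conditioning on $X\in A$, and $P(A)=P(X\in A)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Selection by decision trees

We first analyze trees grown from the true distribution and then turn to samples. All proofs are in Appendix B.

### 2.1 Decision trees at the population level

Fix a nonempty $S\subsetneq[p]$ with $|S|=s$, and assume
$$X\sim N(0,\Sigma),\quad \Sigma\succ0,\quad \Sigma_{jj}=1,\quad E[Y\mid X]=f(X_S),\quad EY^2<\infty. \tag{1}$$
Let $\Theta=\Sigma_{SS}^{-1}$, and let $\beta=\Theta\,\mathrm{Cov}(X_S,Y)$ be the vector of least squares coefficients. For $k\notin S$ write
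$$X_k=w_k^TX_S+\sigma_kZ_k,\qquad w_k=\Theta\Sigma_{Sk},$$
where $Z_k$ is standard normal and independent of $X_S$. Lasso incoherence is the condition $\theta<1$, where
$$\theta:=\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty=\max_{k\notin S}\|w_k\|_1 .$$

We call $f$ *additive* if $f=\sum_{j\in S}f_j(x_j)$ with square integrable components. We call it *monotone* if, for each $j$, it is either nondecreasing in $x_j$ everywhere or nonincreasing in $x_j$ everywhere.

A *cell* is a product of intervals with positive probability. An *$S$-cell* is a cell that constrains only coordinates in $S$. Each feature has two scores in a cell $A$:
$$r_j(A)=\frac{|\mathrm{Cov}_A(Y,X_j)|}{\mathrm{sd}_A(X_j)},\qquad g_j(A)=\sup_t\frac{|\mathrm{Cov}_A(Y,1\{X_j>t\})|}{\mathrm{sd}_A(1\{X_j>t\})}.$$
The square $g_j(A)^2$ is the largest decrease in variance obtainable by cutting $A$ along $X_j$. The supremum is attained, since the standardized indicators are continuous in $t$ and tend weakly to zero at both ends of the range. We write $g_j(W;A)$ when $Y$ is replaced by another variable $W$. This is a seminorm in $W$.

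A tree starts from $\mathbb R^p$. It leaves a cell unsplit if all scores vanish. Otherwise it picks a feature of largest score and cuts where the variance decreases most. With the score $g$, this is *CART* (Breiman et al., 1984). With the score $r$, we call it the *MR tree*. The latter is the splitting rule of conditional inference trees for numeric data (Hothorn et al., 2006). The tree may be infinite, and $\widehat S$ denotes the set of features it uses.

For $q\in\{r,g\}$ put $q_*(A)=\max_{j\in S}q_j(A)$. We say that $q$ *separates with factor $\vartheta$* if
$$q_k(A)\le\vartheta\,q_*(A)\qquad\text{for all }k\notin S\text{ and all $S$-cells }A. \tag{2}$$
If $\vartheta<1$, induction on the depth gives $\widehat S\subseteq S$, however ties are broken.

**Theorem 1 (Population MR tree).** *Assume (1).*

*(a) If $\theta<1$, then $r$ separates with factor $\theta$ for every $f$, and*
$$\{j\in S:\beta_j\ne0\}\subseteq\widehat S\subseteq S .$$
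*In particular, $\widehat S=S$ for every monotone $f$ that depends on all of its arguments.*

*(b) If $\theta\ge1$, there is a nonzero linear $f$ for which a feature outside $S$ has the largest score at the root. If $\theta>1$, one can arrange that all $\beta_j\neq0$ and that every maximizer is outside $S$.*

**Example 1.** If all correlations equal $\eta\in[0,1)$, then $\theta=s\eta/(1+(s-1)\eta)<1$. If $\Sigma_{ij}=\eta^{|i-j|}$, then $\theta\le2\eta/(1+\eta^2)<1$. In both designs the MR tree never uses an irrelevant feature, for any $S$, any $f$ and any $\eta<1$.

The condition for CART involves the constant
$$K:=\sqrt{2/\pi}\int_{\mathbb R}\sqrt{V(z)}\,dz\approx1.288 .$$
For $k\notin S$ let $S_k=S\cup\{k\}$. Let $\Pi$ be the matrix of absolute partial correlations of $X_{S_k}$, with zero diagonal. Suppose that $I-\Pi\succ0$, a property known as walk-summability (Malioutov et al., 2006). Rescale $(I-\Pi)^{-1}$ to a correlation matrix $\bar\Sigma$, and for $i\neq j$ set
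$$L_{ij}=\frac{\bar\Sigma_{ij}}{\sqrt{1-\bar\Sigma_{ij}^2}},\qquad \mu_{\rm in}=\max_{j\in S}\sum_{i\in S\setminus\{j\}}L_{ij},\qquad \mu_{\rm out}=\sum_{i\in S}L_{ik}.$$
These quantities depend on $k$. When the partial correlations are nonnegative, $\bar\Sigma$ is simply $\Sigma_{S_kS_k}$.

**Definition 1 (CART incoherence).** The matrix $\Sigma$ is *CART incoherent* relative to $S$ if, for every $k\notin S$,
$$I-\Pi\succ0\qquad\text{and}\qquad K(\mu_{\rm in}+\mu_{\rm out})<1 .$$

**Theorem 2 (Population CART).** *Assume (1).*

*(a) If $\Sigma$ is CART incoherent and $f$ is additive, then $g$ separates with factor $\max_k K\mu_{\rm out}/(1-K\mu_{\rm in})<1$.*

*(b) There are absolute constants $c_1,C_1>0$ with $c_1C_1<1$ such that the following holds. If $\|\Sigma_{SS}-I\|_\infty\le c_1$, $\theta\le c_1$ and $f$ is monotone, then $g$ separates with factor $C_1\theta$.*

*In both cases $\widehat S\subseteq S$, with equality if $f$ depends on all of its arguments.*

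Neither part restricts the correlations among the irrelevant features. CART and both function classes are invariant under increasing transformations of the individual features. Theorem 2 therefore holds for every Gaussian copula with continuous marginals. Its hypotheses can be checked directly from the correlations.

**Lemma 1.** *Let $\mu=\max_{k\notin S}\|\Sigma_{S_kS_k}-I\|_\infty$. If $\mu\le1/5$, then $\Sigma$ is CART incoherent. If $\mu\le c_1/(1+c_1)$, then $\Sigma$ satisfies the conditions of Theorem 2(b).*

The next result shows that the restrictions in Theorem 2 reflect the behavior of CART itself.

**Proposition 1.**

*(a) CART has $\widehat S\subseteq S$ for all $f$ if and only if every $w_k$ has at most one nonzero entry.*

*(b) Theorem 2(a) fails if $K$ is replaced by any smaller number. More precisely, let $a\in(1/K,1)$. There is a sequence of designs with $\Sigma_{SS}=I$, $\theta=a$ and $\mu_{\rm in}+\mu_{\rm out}\to a$, each with an additive $f$ whose first split is outside $S$.*

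*(c) Without a condition on $\Sigma_{SS}$, the first split for a monotone $f$ can be outside $S$ with $\theta$ arbitrarily small.*

To show that each relevant feature is eventually used, we measure the signal that remains while it is unused. For $j\in S$ let
$$\rho_j(q)=\inf_{\mathcal P}\Big(\sum_{A\in\mathcal P}P(A)\,q_*(A)^2\Big)^{1/2},$$
where $\mathcal P$ ranges over the finite partitions of $\mathbb R^p$ into $(S\setminus\{j\})$-cells.

**Lemma 2.** *(a) For every $f$, we have $\rho_j(r)\ge|\beta_j|/\|\Theta\|_\infty$ and $\rho_j(g)\ge c\,\rho_j(r)$. If $f$ is monotone and depends on $x_j$, then $\beta_j\ne0$.*

*(b) In the setting of Theorem 2(a), $\rho_j(g)>0$ whenever $f_j$ is not constant. If $f_j$ also has finite total variation, then*
$$\rho_j(g)\ge2(1-K\mu_{\rm in})\,\frac{E\,\mathrm{Var}(f_j(X_j)\mid X_{S\setminus\{j\}})}{\mathrm{TV}(f_j)} .$$

### 2.2 Decision trees under sampling

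Take $n\ge2$ independent copies of $(X,Y)$, with $X$ as in (1) and $Y$ independent of $X_{S^c}$ given $X_S$. Suppose a cell $A$ contains $n_A$ observations and constrains $d_A$ coordinates. Put
$$\ell=\log(np),\qquad\lambda_A=(d_A+1)\ell .$$

For the MR tree, let $T_j(A)$ be $\sqrt{n_A}$ times the absolute sample correlation of $X_j$ and $Y$ in $A$, taken to be zero when undefined. For CART, let $T_j(A)^2$ be the largest drop in the residual sum of squares over cuts of $A$ along $X_j$. A cell is split if and only if
$$\max_jT_j(A)>\tau\sqrt{\lambda_A}.$$
The split uses the maximizing feature and the least squares cut, placed at an observed value. Ties are broken by a fixed order. The procedure does not need to know $s$. The *oracle tree* follows the same rules but sees only the features in $S$.

**Theorem 3 (Sample trees).**

*(a) Let $\theta<1$ and $\tau\ge C/(1-\theta)$. For any conditional law of $Y$ given $X_S$, the MR tree equals its oracle tree with probability at least $1-1/(np)$. Suppose in addition that the law of $(X_S,Y)$ is fixed, $EY^2<\infty$, all $\beta_j\ne0$ and $\tau^2\ell/n\to0$. Then $P(\widehat S=S)\to1$.*

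*(b) Let $|Y|\le1$, let $g$ separate with factor $\vartheta<1$, as in Theorem 2, and let $\tau\ge C/(1-\vartheta)$. With probability at least $1-1/(np)$, CART equals its oracle tree. On the same event $\widehat S=S$, provided that*
$$n\ge C\tau^2\rho^{-2}\,2^{4/\rho^2}\,s\,\ell,\qquad\rho=\min_{j\in S}\rho_j(g).$$

The first statement in each part rules out false selections at every sample size, with no assumption on the strength of the signal. In part (a) it needs no moment of $Y$ either.

## 3 Taxonomy of support recovery conditions

Kazemitabar et al. (2019) list four truthfulness conditions. Their condition (F3) asks that the best relevant feature beat every irrelevant one at the root, for all nonzero linear $f$. They show that it is equivalent to $\theta<1$. By Theorem 1, (F3) implies the same comparison for all $f$ in every $S$-cell where some score is positive. The MR tree thus belongs in the same place as the Lasso and matching pursuit.

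Their MR incoherence condition, with spread $R$ and zero slack, can be written as
$$R\sum_{i\in S\setminus\{j\}}|\Sigma_{ij}\pm\Sigma_{ik}|<1\pm\Sigma_{jk}\qquad(j\in S,\ k\notin S).$$
Averaging over the two signs gives $\sum_{i\in S\setminus\{j\}}\max(|\Sigma_{ij}|,|\Sigma_{ik}|)<1/R$. For $s\ge2$, using two different values of $j$ yields $\mu<2/R$ in Lemma 1. This proves the following.

**Corollary 1.** *Let $s\ge2$ and let $f$ depend on all of its arguments. MR incoherence with $R=10$ implies that population CART recovers $S$ whenever $f$ is additive. MR incoherence with a sufficiently large absolute constant $R$ implies the same whenever $f$ is monotone.*

A fixed spread in the linear problem therefore covers nonlinear functions of any spread. The spread matters again if the stump is used only once, as a filter. For additive $f$, let $R$ be the ratio of the largest to the smallest of the numbers $g_j(f_j;\mathbb R^p)$. If $KR(\mu_{\rm in}+\mu_{\rm out})<1$ for every $k$, inequality (8) below shows that the $s$ largest root scores are those of $S$. This is a rigorous form of the extension to additive models proposed in their paper.

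| Method | Regression functions | Condition for avoiding $S^c$ | Status |
|---|---|---|---|
| Matching pursuit | linear | $\theta<1$ | exact (known) |
| MR tree | all | $\theta<1$ | exact |
| CART | all | each $w_k$ has at most one nonzero entry | exact |
| CART | additive | CART incoherence | sufficient, with optimal constant |
| CART | monotone | $\theta\le c_1$ and $\lVert\Sigma_{SS}-I\rVert_\infty\le c_1$ | sufficient |

## 4 Discussion and extensions

For Gaussian designs, recursive partitioning costs nothing in incoherence when features are chosen by correlation. Choosing them by impurity does have a cost, since a threshold on an irrelevant feature can pick up an interaction that no relevant feature shows. Under our conditions the impurity importance of every irrelevant feature is exactly zero.

The proof of the oracle property in Theorem 3(a) uses only that the responses are determined by the observed $(X_S,Y)$. It therefore applies simultaneously to up to $n$ rounds of gradient boosting with MR trees, for any loss.

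Several questions remain open. We have not found the best constant for monotone functions, nor an exact condition for CART on additive functions. Our sample size for finding *all* of $S$ with one tree is exponential in $\rho^{-2}$. Finally, forests that subsample features can be forced to split outside $S$, and our results do not cover them.

## Appendix A. Log-concave measures and stumps

We collect the standard facts used in the proofs.

**(A1)** If $X\sim N(0,\Sigma)$ and $A$ is convex with $P(A)>0$, then $\mathrm{Cov}_A(X)\preceq\Sigma$ (Brascamp and Lieb, 1976). The same holds after an exponential tilt, which only shifts the Gaussian. Hence, given $A$, the centered variable $u^TX-E_Au^TX$ is sub-Gaussian with variance proxy $u^T\Sigma u$.

**(A2)** Let $U$ have distribution function $F$ and density $e^{-\Psi}$ on an interval, with $\Psi''\ge\sigma^{-2}$. Then $F^{-1}\circ\Phi$ is $\sigma$-Lipschitz (Caffarelli, 2000). Two increasing functions of $Z$ are nonnegatively correlated, so $\mathrm{Var}(U)\le\sigma^2$ and
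$$\mathrm{Cov}(1\{U>t\},U)\le\sigma\,\varphi(\Phi^{-1}(F(t)))\le\sigma^2F'(t).$$
Integrating against $G'(t)$ gives $|\mathrm{Cov}(G(U),U)|\le\sigma^2E|G'(U)|$.

**(A3)** We have $e^{-2z^2/\pi}\le4V(z)\le e^{-z^2/2}$. The left inequality is due to Pólya (1949). The right one compares the Gaussian measures of a square and its inscribed disc. It gives $K<\sqrt2$.

**(A4)** Let $F$ be the distribution function of $X_j$ in a cell $A$. Writing $h$ as a mixture of steps, as in Klusowski (2020), gives
$$|\mathrm{Cov}_A(W,h(X_j))|\le g_j(W;A)\int\sqrt{F(1-F)}\,|dh| . \tag{3}$$
The law of $X_j$ in $A$ is log-concave, so it has exponential tails on the scale of its standard deviation (Borell, 1974). Taking $h(x)=x$ in (3), we obtain an absolute constant $c_0>0$ such that
$$g_j(A)\ge c_0\,r_j(A). \tag{4}$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Fix $k\notin S$. Write $w=w_k$, $\sigma=\sigma_k$ and $a=\|w\|_1$, and set
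$$Q=a\,\mathrm{diag}(|w|)-ww^T .$$
By Cauchy–Schwarz, $Q\succeq0$. The key lemma is stated with a slack $\eta$ for later use.

**Lemma 3.** *Let $a\le1$ and $\eta\ge0$. Suppose that $\Gamma\succeq0$ satisfies*
$$\mathrm{tr}(Q\Gamma)\le(1+\eta)\,\mathrm{tr}(Q\Sigma_{SS}),\qquad w^T\Gamma w\le(1+\eta)\,w^T\Sigma_{SS}w .$$
*Then*
$$\Big(\sum_{j\in S}|w_j|\sqrt{\Gamma_{jj}}\Big)^2\le(1+\eta)\,a^2\,(w^T\Gamma w+\sigma^2).$$

*Proof.* By Cauchy–Schwarz, the left side is at most $a\sum_j|w_j|\Gamma_{jj}=w^T\Gamma w+\mathrm{tr}(Q\Gamma)$. Since $w^T\Sigma_{SS}w+\sigma^2=1$,
$$\mathrm{tr}(Q\Sigma_{SS})=a^2-w^T\Sigma_{SS}w=a^2\sigma^2-(1-a^2)\,w^T\Sigma_{SS}w .$$
The hypotheses now give $\mathrm{tr}(Q\Gamma)\le(1+\eta)a^2\sigma^2-(1-a^2)w^T\Gamma w$. Add $w^T\Gamma w$ to both sides. ∎

*Part (a).* Let $A$ be an $S$-cell, or any convex set of positive probability defined by $x_S$. Put $\Gamma=\mathrm{Cov}_A(X_S)$. By (A1), Lemma 3 applies with $\eta=0$. In $A$, the variable $Z_k$ is independent of $X_S$ and uncorrelated with $Y$. Hence $\mathrm{Var}_A(X_k)=w^T\Gamma w+\sigma^2$, and
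$$|\mathrm{Cov}_A(Y,X_k)|=\Big|\sum_jw_j\mathrm{Cov}_A(Y,X_j)\Big|\le r_*(A)\sum_j|w_j|\sqrt{\Gamma_{jj}}\le a\,r_*(A)\,\mathrm{sd}_A(X_k).$$
This proves (2), and so $\widehat S\subseteq S$.

Let $\mathcal P_d$ be the partition after $d$ levels, with earlier leaves retained. Put $\mathcal R_d=\sum_{A\in\mathcal P_d}P(A)\mathrm{Var}_A(Y)$. If $j\in S$ is never used, then (4) gives, for every $d$,
$$\mathcal R_d-\mathcal R_{d+1}\ge c_0^2\sum_{A\in\mathcal P_d}P(A)\,r_*(A)^2\ge c_0^2\rho_j(r)^2. \tag{5}$$
Since $0\le\mathcal R_d\le\mathrm{Var}(Y)$, this forces $\rho_j(r)=0$. By Lemma 2(a), $\beta_j=0$. The same lemma gives the claim about monotone $f$.

*Part (b).* Choose $k\notin S$ and $u\in\{\pm1\}^s$ with $w_k^Tu=\theta$. Let $f$ be linear with coefficient vector $\Theta u$. At the root, $r_j=1$ for all $j\in S$, while $r_k=\theta$. If $\theta>1$, the strict inequality survives a small perturbation that makes all coefficients nonzero. ∎

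### B.2 Proof of Theorem 2(a)

We need two lemmas, which are proved in Section B.4. The first is a sharp Gaussian inequality, with equality at $u\equiv0$.

**Lemma 4.** *Let $u:\mathbb R\to\mathbb R$ be measurable and let $\alpha=E\,\Phi(u(Z))$. Then*
$$\int\varphi(u(z))\sqrt{V(z)}\,dz\le K\sqrt{\alpha(1-\alpha)} .$$

Let $H\succ0$ have nonpositive off-diagonal entries. Let $\mathcal C(H)$ be the class of densities $e^{-\Psi}$ on an open box such that $\Psi$ has a bounded continuous Hessian and
$$\partial_{ii}\Psi\ge H_{ii},\qquad|\partial_{ij}\Psi|\le|H_{ij}|\quad(i\ne j).$$
The second lemma follows the marginalization argument of Otto and Reznikoff (2007).

**Lemma 5.** *The marginal on a set $I$ of coordinates of a density in $\mathcal C(H)$ lies in $\mathcal C\big(((H^{-1})_{II})^{-1}\big)$.*

Fix $k\notin S$ and an $S$-cell $A$. We first prove a data processing inequality for the CART score:
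$$g_j(f_i;A)\le KL_{ij}\,g_i(f_i;A)\qquad(i\in S,\ j\in S_k\setminus\{i\}). \tag{6}$$

Rescale the features so that the precision matrix of $X_{S_k}$ has unit diagonal. This changes no score. The law of $X_{S_k}$ in $A$ then lies in $\mathcal C(I-\Pi)$. By Lemma 5, the pair $(X_i,X_j)$ has a density $e^{-\Psi}$ in $\mathcal C(H)$ for a $2\times2$ matrix $H$ with
$$|H_{ij}|/\sqrt{H_{ii}H_{jj}}=\bar\Sigma_{ij}.$$

Fix a cut $t$, and let $h(x)=P_A(X_j>t\mid X_i=x)$. Then
$$h'(x)=-\mathrm{Cov}_A\big(1\{X_j>t\},\,\partial_i\Psi(x,X_j)\mid X_i=x\big).$$
The function $\partial_i\Psi(x,\cdot)$ is $|H_{ij}|$-Lipschitz. Applying (A2) to the conditional law of $X_j$ gives
$$|h'(x)|\le|H_{ij}|\,\mathrm{Cov}_A(1\{X_j>t\},X_j\mid X_i=x)\le|H_{ij}|H_{jj}^{-1/2}\,\varphi(\Phi^{-1}(h(x))). \tag{7}$$

Let $F$ be the distribution function of $X_i$ in $A$. By Lemma 5 and (A2), the map $F^{-1}\circ\Phi$ has Lipschitz constant at most $(H_{ii}-H_{ij}^2/H_{jj})^{-1/2}$. The product of this constant with $|H_{ij}|H_{jj}^{-1/2}$ is $L_{ij}$.

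Put $u=\Phi^{-1}\circ h\circ F^{-1}\circ\Phi$ and $\alpha=P_A(X_j>t)=E\,\Phi(u(Z))$. Substituting $x=F^{-1}(\Phi(z))$ and using (7) and Lemma 4, we get
$$\int|h'|\sqrt{F(1-F)}\,dx\le L_{ij}\int\varphi(u(z))\sqrt{V(z)}\,dz\le KL_{ij}\sqrt{\alpha(1-\alpha)} .$$
Since $\mathrm{Cov}_A(f_i,1\{X_j>t\})=\mathrm{Cov}_A(f_i,h(X_i))$, inequality (3) yields (6).

Now let $G=\max_{i\in S}g_i(f_i;A)$. The scores are seminorms, so (6) gives
$$g_k(A)\le K\mu_{\rm out}G,\qquad g_j(A)\ge g_j(f_j;A)-K\mu_{\rm in}G\quad(j\in S). \tag{8}$$
In particular $g_*(A)\ge(1-K\mu_{\rm in})G$, which proves separation. If $j\in S$ were never used, the argument for (5) would give $\mathcal R_d-\mathcal R_{d+1}\ge\rho_j(g)^2$ for all $d$. By Lemma 2(b), $f_j$ would then be constant. ∎

### B.3 Proof of Theorem 2(b)

We introduce a number $N$, the largest of certain weighted influences of $f$ in the cell. Steps 1–3 show that $N\le Cg_*(A)$. Step 4 shows that $g_k(A)\le C\theta N$. The weights are needed because CART may cut far out in a tail.

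*Normalization.* Let $\varepsilon=c_1/(1-c_1)$, and take $c_1$ small enough that $\varepsilon\le1/4$. The matrix $\Theta$ has diagonal entries at least one, and its off-diagonal absolute row sums are at most $\varepsilon$. Multiply each $X_j$, $j\in S$, by $\pm\sqrt{\Theta_{jj}}$. We may then assume that $f$ is nondecreasing and that
$$\Theta_{mm}=1,\qquad\sum_{a\ne m}|\Theta_{am}|\le\varepsilon .$$
This rescaling does not increase $\|w_k\|_1$. Fix an $S$-cell $A$, and translate so that the density of $x=X_S$ on the closure of $A$ has its maximum at the origin. All expectations below are taken in $A$, and $g_*=g_*(A)$.

Let $E_m$ and $\mathrm{Cov}_m$ denote conditioning on all coordinates of $x$ except $x_m$. The conditional law of $x_m$ is a unit variance normal law restricted to an interval. Differentiation and (A2) give, for $a\ne m$,
$$\partial_aE_mG=E_m\partial_aG-\Theta_{am}\mathrm{Cov}_m(G,x_m),\qquad|\mathrm{Cov}_m(G,x_m)|\le E_m|\partial_mG| . \tag{9}$$

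The conditional mode of $x_m$ is zero when the other coordinates vanish. It is a 1-Lipschitz function of $\sum_{a\neq m}\Theta_{am}x_a$, so its absolute value is at most $y_m:=\sum_{a\ne m}|\Theta_{am}||x_a|$. On either side of the mode, the ratio of the conditional density to the unit normal density centered there decreases with the distance. We can therefore couple so that $|x_m|\le|Z|+y_m$, with $Z$ independent of the other coordinates.

Taking $L^q$ norms and maximizing over $m$ gives $\|x_m\|_{L^q}\le\frac43\|Z\|_{L^q}$ for all $q\ge1$. Hence
$$E\,e^{x_m^2/4}\le E\,e^{4Z^2/9}=3 . \tag{10}$$

*Weights.* Put $e_0=2$ and $e_b=\exp(x_b^2/20)$ for $b\in S$. The symbol $\bar e$ denotes a convex combination of these functions, which may change between occurrences. Define a norm by letting $\|F\|$ be the least $t\ge0$ such that $|F|\le t\bar e$ for some $\bar e$.

Jensen's inequality and $\varepsilon\le1/4$ give $e^{y_m^2/5}\le\bar e^{1/2}$. Therefore
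$$E_me_m\le E_me_m^2\le e^{y_m^2/5}\,Ee^{Z^2/5}\le\sqrt{2\bar e}\le1+\bar e/2 . \tag{11}$$
The right side is itself a convex combination of the weights. It follows that $\|E_me_m^2\|\le1$, and that $\|E_mF\|\le\|F\|$ for all $F$.

For continuous $F$ bounded by a multiple of $\sum_be_b^2$, define
$$\Lambda_m(F)=E\,\mathrm{Cov}_m\Big(f,\int_0^{x_m}F\,dx_m\Big).$$
This is finite by (10). It is a *positive* linear functional, because $f$ is nondecreasing in $x_m$. This is the only use of monotonicity in the proof of separation. By construction,
$$\mathrm{Cov}(f,G)=\Lambda_m(\partial_mG)+\mathrm{Cov}(f,E_mG). \tag{12}$$
Let $N$ be the maximum of $\Lambda_m(e_b)$ over $m\in S$ and $b\in S\cup\{0\}$. Positivity gives $|\Lambda_m(F)|\le N\|F\|$.

*Step 1: a covariance bound.* Put $D(G)=\sum_{a\in S}\|\partial_aG\|$. We claim that
$$|\mathrm{Cov}(f,G)|\le2N\,D(G). \tag{13}$$
The argument is a weighted form of Dobrushin's contraction method (see Föllmer, 1982). By (9),
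$$D(E_mG)\le\sum_{a\ne m}\|\partial_aG\|+\varepsilon\|\partial_mG\|=D(G)-(1-\varepsilon)\|\partial_mG\| . \tag{14}$$
By (12), replacing $G$ with $E_mG$ changes its covariance with $f$ by at most $N\|\partial_mG\|$. Repeat this replacement, each time choosing $m$ to maximize $\|\partial_mG\|$. Then $D$ decreases geometrically, and by (14) the total change in the covariance is at most $ND(G)/(1-\varepsilon)$. The covariance tends to zero, since $|G(x)-G(0)|\le D(G)\max_a|x_a|\max_be_b(x)$. This proves (13).

*Step 2: a coordinate with its own weight.* Let $G=\int_0^{x_m}e^{t^2/10}dt$. By (10), the distribution function $F$ of $x_m$ satisfies $\sqrt{F(1-F)}\le\sqrt3\,e^{-t^2/8}$. So (3) gives $|\mathrm{Cov}(f,G)|\le Cg_*$. By (9) and (11), $D(E_mG)\le\varepsilon$. Now (12) and (13) give
$$\Lambda_m(1)\le\Lambda_m(e_m)\le\Lambda_m(e_m^2)\le Cg_*+2\varepsilon N . \tag{15}$$

*Step 3: a coordinate with another weight.* Let $b\in S\setminus\{m\}$, and put
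$$\xi=x_m-E_mx_m,\qquad G=e_b\,\xi,\qquad G_1=E_bG .$$
Since $E_mG=0$ and $\partial_mG=e_b$, three applications of (12) give
$$\Lambda_m(e_b)=\mathrm{Cov}(f,G)=\Lambda_b(\partial_bG)+\Lambda_m(\partial_mG_1)+\mathrm{Cov}(f,E_mG_1). \tag{16}$$

By (9), $|\partial_a\xi|\le|\Theta_{am}|$ for $a\ne m$. Also $|\xi|\le|x_m|+1+y_m$, so $\|\xi^4\|\le C$ by convexity. Young's inequality with exponents $4/3$ and $4$ yields
$$|\partial_bG|\le Ce_b^{3/2}|\xi|+e_b\le Ce_b^2+\bar e/4 .$$
Thus the first term on the right of (16) is at most $C\Lambda_b(e_b^2)+N/4$.

The same bound and (11) show that $\|E_b|\partial_bG|\,\|\le C$. So (9) gives
$$\|\partial_mG_1-E_be_b\|\le C\varepsilon,\qquad\|\partial_aG_1\|\le|\Theta_{am}|+C|\Theta_{ab}|\quad(a\ne m,b),$$
and $\partial_bG_1=0$. By (11), the second term in (16) is at most $\Lambda_m(1)+N/2+C\varepsilon N$. By (14), $D(E_mG_1)\le C\varepsilon$, so the third term is at most $C\varepsilon N$.

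Together with (15), which also covers $b=m$ and $b=0$, these bounds give
$$N\le Cg_*+(3/4+C\varepsilon)N .$$
Since $N$ is finite, we conclude that $N\le Cg_*$ when $c_1$ is small enough.

*Step 4: an irrelevant feature.* Let $v=w_k^Tx/\sigma_k$ and $\kappa=\|w_k\|_1/\sigma_k$. Since $\sigma_k^2\ge1-\theta^2$, we have $\kappa\le2\theta$. Given $x$, the probability that $X_k$ exceeds a fixed cut has the form $h=\Phi(v-t)$. Let $\alpha=Eh$.

By (10), $Ev^2\le C$. Using (A3), Jensen's inequality and $2/\pi<2/3$, we get
$$\alpha(1-\alpha)\ge E\,V(v-t)\ge\tfrac14\exp\big(-\tfrac2\pi E(v-t)^2\big)\ge c\,e^{-2t^2/3}.$$
On the other hand, $\varphi(v-t)\le e^{-t^2/3}e^{v^2}$, and $e^{v^2}\le\bar e$ once $\kappa^2\le1/20$. Hence
$$D(h)\le\kappa e^{-t^2/3}\le C\theta\sqrt{\alpha(1-\alpha)} .$$
By (13), $g_k(A)\le C\theta N\le C_1\theta g_*$. Decrease $c_1$ so that $c_1C_1<1$. If $f$ depends on all of its arguments, then $\widehat S=S$ follows as in (5), using Lemma 2(a). ∎

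### B.4 Proofs of auxiliary lemmas for Theorem 2

*Proof of Lemma 4.* Let $\gamma$ be the standard Gaussian measure. Let $\nu$ be the probability measure with density proportional to $\sqrt V$. Put $y=e^{-u^2/2}\in(0,1]$ and $m=\int y\,d\nu$. The left side of the lemma equals $Km/2$. By concavity and (A3),
$$4\alpha(1-\alpha)\ge\int4V(u)\,d\gamma\ge\int y^{4/\pi}d\gamma\ge\int y^{4/3}d\gamma .$$
It remains to prove that $\int y^{4/3}d\gamma\ge m^2$. We derive this from the set inequality
$$\gamma(B)\ge\tfrac32\,b\,\nu(B)-\tfrac12b^2\qquad(B\text{ Borel},\ 0\le b\le1). \tag{17}$$

Let $M(z)=\bar\Phi(z)/\varphi(z)=\int_0^\infty e^{-zx-x^2/2}dx$ be the Mills ratio. The function
$$\frac{V(z)}{\varphi(z)^2}=M(z)M(-z)=\int_0^\infty\!\!\int_0^\infty\cosh(z(x-x'))\,e^{-(x^2+x'^2)/2}\,dx\,dx'$$
increases with $|z|$ and equals $\pi/2$ at zero. So $d\gamma/d\nu$ decreases with $|z|$, and its maximum is $K<3/2$. Among sets with $\nu(B)=t$, the Gaussian measure is therefore smallest for a set of the form $\{|x|>z\}$. Call this minimum $\Omega(t)$. The bound on $d\gamma/d\nu$ gives
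$$\Omega(t)\ge1-\tfrac32(1-t).$$
This proves (17) for $t\ge2/3$, where the right side of (17) is largest at $b=1$.

For smaller $t$ we show that $\Omega(t)/t^2$ is nonincreasing. Equivalently, $\bar\Phi(z)^{-1/2}\int_z^\infty\sqrt V$ is nonincreasing on $z\ge0$. After differentiation, this amounts to
$$\delta(z):=2M(z)\sqrt{V(z)}-\int_z^\infty\sqrt V\ge0 .$$
We have $\delta(\infty)=0$ and $\delta'=\sqrt V\,(2M'+\bar\Phi/\Phi)$. For $z\ge0$, the integrand defining $M$ takes values in $[0,1]$, so its first moment $-M'$ is at least $M^2/2$. Moreover $M^2\ge\bar\Phi/\Phi$, because $V\ge\varphi^2$. Thus $\delta'\le0$, and so $\delta\ge0$.

Since $\Omega(2/3)\ge1/2$, it follows that $\Omega(t)\ge\frac98t^2\ge\frac32bt-\frac12b^2$ for $t\le2/3$. This completes the proof of (17).

Apply (17) to $B=\{y>v\}$ with $b(v)=\min(1,mv^{-1/3})$:
$$\int y^{4/3}d\gamma=\int_0^1\tfrac43v^{1/3}\gamma(y>v)\,dv\ge2\int_0^1\min(v^{1/3},m)\,\nu(y>v)\,dv-\tfrac23\int_0^1v^{1/3}b(v)^2\,dv .$$
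The first term on the right is at least $2m^2-2\int_0^{m^3}(m-v^{1/3})\,dv=2m^2-m^4/2$. The subtracted term equals $m^2-m^4/2$. Their difference is at least $m^2$. ∎

*Proof of Lemma 5.* Integrate out one coordinate $l$. The new potential $\tilde\Psi$ satisfies
$$\partial_{ij}\tilde\Psi=E_l\,\partial_{ij}\Psi-\mathrm{Cov}_l(\partial_i\Psi,\partial_j\Psi),$$
where $E_l$ and $\mathrm{Cov}_l$ refer to the conditional law of $x_l$. The bounded Hessian and strong convexity in $x_l$ justify differentiating under the integral.

The function $\partial_i\Psi$ is $|H_{il}|$-Lipschitz in $x_l$. By (A2), the conditional variance of $x_l$ is at most $1/H_{ll}$. So the covariance above is at most $H_{il}H_{jl}/H_{ll}$ in absolute value. Hence the marginal lies in $\mathcal C(\tilde H)$, where $\tilde H_{ij}=H_{ij}-H_{il}H_{jl}/H_{ll}$. This Schur complement is positive definite with nonpositive off-diagonal entries, and its inverse is a principal submatrix of $H^{-1}$. Repeat for the remaining coordinates outside $I$. ∎

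### B.5 Proof of Theorem 3

Write $T_*=\max_{j\in S}T_j$. The tree equals the oracle tree provided that, at every node $A$ of the oracle tree and for every $k\notin S$,
$$T_k(A)\le\tau\sqrt{\lambda_A}\qquad\text{or}\qquad T_k(A)<T_*(A). \tag{18}$$
This reduction parallels the witness construction of Wainwright (2009).

We approximate cells by a grid, in the spirit of Wager and Walther (2015). Cut each axis into $n$ slabs of probability $1/n$. At most $(np)^{2d}$ grid cells constrain exactly $d$ coordinates. Bounds that each fail with probability $e^{-C\lambda_B}$ therefore hold for all grid cells $B$ at once. We may also assume that every slab holds at most $C\ell$ observations. If $A^+$ is the smallest grid cell containing $A$, then $A^+\setminus A$ is covered by $2d_A$ slabs, so
$$n_{A^+}-n_A\le C\lambda_A,\qquad nP(A^+\setminus A)\le2d_A. \tag{19}$$
The constants are chosen so that the exceptional events have total probability at most $1/(np)$.

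*Part (a), oracle property.* If $n_A\le\tau^2\lambda_A$, then (18) holds trivially. So assume $n_A>\tau^2\lambda_A$. Fix $k$, use the notation of Section B.1, and let $Q'$ be either $Q$ or $ww^T$.

In a grid $S$-cell $B$, consider the variable $(X_S-E_BX_S)^TQ'(X_S-E_BX_S)$. Decompose $Q'$ into rank one terms and apply (A1). This shows that the variable has mean at most $\mathrm{tr}(Q'\Sigma_{SS})$ and subexponential norm at most $C\,\mathrm{tr}(Q'\Sigma_{SS})$. Condition on which observations fall in $B$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), the sum of the variable over these observations is at most
$$\big(n_B+C\sqrt{n_B\lambda_B}+C\lambda_B\big)\,\mathrm{tr}(Q'\Sigma_{SS}),$$
simultaneously for all $B$, $k$ and $Q'$.

Take $B=A^+$. Dropping the observations outside $A$ and recentering at the sample mean can only reduce the sum. By (19), the sample covariance $\Gamma$ of $X_S$ in $A$ thus satisfies the hypotheses of Lemma 3 with $\eta=C/\tau$.

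Now condition on all observed $(X_S,Y)$. This fixes the oracle tree, which has fewer than $2n$ nodes. The values of $Z_k$ remain independent standard normals. In a node $A$, let $\mathbf y,\mathbf v,\mathbf z$ be the centered sample vectors of $Y$, $w^TX_S$ and $Z_k$. If $\mathbf y=0$ there is nothing to prove, so scale it to have norm one. Gaussian tail bounds give, for all nodes and all $k$,
$$|\langle\mathbf z,\mathbf y\rangle|\le C\sqrt\ell,\qquad|\langle\mathbf z,\mathbf v\rangle|\le C\sqrt\ell\,\|\mathbf v\|_2,\qquad\|\mathbf z\|_2^2\ge n_A-C\sqrt{n_A\ell}.$$
After enlarging the constant in $\eta$, the last two bounds imply
$$\|\mathbf v+\sigma\mathbf z\|_2^2\ge(1-\eta)\,n_A\,(w^T\Gamma w+\sigma^2).$$
We also have $|\langle\mathbf y,\mathbf v\rangle|\le T_*\sum_j|w_j|\sqrt{\Gamma_{jj}}$. Lemma 3 now gives
$$T_k=\frac{\sqrt{n_A}\,|\langle\mathbf y,\mathbf v+\sigma\mathbf z\rangle|}{\|\mathbf v+\sigma\mathbf z\|_2}\le\theta\sqrt{\frac{1+\eta}{1-\eta}}\,T_*+C\sqrt\ell\le\frac{1+\theta}2\,T_*+C\sqrt\ell$$
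when $\tau(1-\theta)$ is large enough. The right side is then less than $\max(T_*,\tau\sqrt{\lambda_A})$, which proves (18).

*Part (a), recovery.* For a node $A$ of the oracle tree, let $\Delta(A)$ be $P(A)$ times the decrease in population variance produced by its split. Set $\Delta(A)=0$ at a leaf. We claim that, almost surely and uniformly over the nodes,
$$\Delta(A)\ge c_0^2\,P(A)\,r_*(A)^2-o(1). \tag{20}$$

The $S$-cells form a VC class. Hence the sample means of $W1_A$ converge uniformly in $A$ for $W\in\{1,Y,Y^2,X_i,X_i^2,YX_i\}$, $i\in S$. Fix $\delta>0$. On cells with $P(A)\ge\delta$, the conditional density of $X_i$ is at most $1/\delta$, so $\mathrm{Var}_A(X_i)\ge c\delta^2$. On these cells the sample versions of
$$P(A)\,r_i(A)^2\qquad\text{and}\qquad(E[Y1_A])^2/P(A)$$
converge uniformly. On the other cells, both quantities and their sample versions are at most $E[Y^21_A]+o(1)$, which is uniformly small with $\delta$. So both converge uniformly over all $S$-cells.

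The weighted decrease from a cut is a signed sum of three quantities of the second kind. The selected feature and cut are therefore optimal up to $o(1)$, and (4) gives (20) at internal nodes. At a leaf with $P(A)\ge\delta$, the sample variance of $Y$ is bounded. The stopping rule and $\tau^2\ell/n\to0$ then give $P(A)r_*(A)^2=o(1)$. Smaller leaves are handled as above. This proves (20).

If $j\in S$ is unused, summing (20) gives $\mathcal R_d-\mathcal R_{d+1}\ge c_0^2\rho_j(r)^2-2^do(1)$. Sum this over a fixed number of levels exceeding $\mathrm{Var}(Y)/(c_0\rho_j(r))^2$. For large $n$ this contradicts $0\le\mathcal R_d\le\mathrm{Var}(Y)$.

*Part (b).* Bernstein's inequality on grid cells and (19) give, for every cell $B$ and $W\in\{1,Y\}$,
$$\Big|\sum_{i=1}^nW_i1\{x_i\in B\}-nE[W1_B]\Big|\le C\big(\sqrt{nP(B)\lambda_B}+\lambda_B\big).$$
Let $\bar y_B$ be the sample mean of $Y$ in $B$. Treating the cases $n_B\le\lambda_B$ and $n_B>\lambda_B$ separately, we obtain
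$$\big|\sqrt{n_B}-\sqrt{nP(B)}\big|\le C\sqrt{\lambda_B},\qquad\sqrt{n_B}\,|\bar y_B-E_BY|\le C\sqrt{\lambda_B}.$$

Suppose a cut divides $A$ into $B$ and $B'$. The square root of the drop in the residual sum of squares is
$$\omega(\sqrt{n_B},\sqrt{n_{B'}})\,|\bar y_B-\bar y_{B'}|,\qquad\omega(a,b)=ab/\sqrt{a^2+b^2}.$$
The function $\omega$ is at most $\min(a,b)$ and is 1-Lipschitz in each argument. So the statistic is within $C\sqrt{\lambda_A}$ of its population version, uniformly over cells and cuts. In particular,
$$\big|T_j(A)-\sqrt{nP(A)}\,g_j(A)\big|\le C\sqrt{\lambda_A}.$$
Separation now gives $T_k\le\vartheta T_*+C\sqrt{\lambda_A}$ in every $S$-cell, which implies (18).

The same approximation shows that every node, split or not, satisfies
$$\sqrt{\Delta(A)}\ge\sqrt{P(A)}\,g_*(A)-C\tau\sqrt{s\ell/n}.$$
Suppose some $j\in S$ is unused. By Minkowski's inequality and the assumption on $n$, for all $0\le d\le4/\rho^2$,
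$$\sqrt{\mathcal R_d-\mathcal R_{d+1}}\ge\rho-C\tau\sqrt{2^ds\ell/n}>\rho/2 .$$
Summing the squares contradicts $\mathrm{Var}(Y)\le1$. ∎

### B.6 Other proofs

*Proof of Lemma 1.* Let $\mu\le1/5$. The Neumann series gives $\|\Sigma_{S_kS_k}^{-1}-I\|_\infty\le1/4$. The diagonal entries of this inverse are at least one, so $\|\Pi\|_\infty\le1/4$. Then $(I-\Pi)^{-1}-I$ has nonnegative entries and row sums at most $1/3$. The off-diagonal row sums of $\bar\Sigma$ are therefore at most $1/3$, and those of $L$ are at most $1/\sqrt8$. Hence $K(\mu_{\rm in}+\mu_{\rm out})\le K/\sqrt2<1$. The second claim follows from $\theta\le\mu/(1-\mu)$. ∎

*Proof of Lemma 2.* (a) The variable $\zeta=(\Theta X_S)_j$ is centered and independent of $X_{S\setminus\{j\}}$, and $E[Y\zeta]=\beta_j$. By (A1), $\mathrm{sd}_A(X_i)\le1$. For each admissible partition we thus have
$$|\beta_j|=\Big|\sum_AP(A)\,\mathrm{Cov}_A(Y,\zeta)\Big|\le\|\Theta\|_\infty\sum_AP(A)\,r_*(A).$$
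Jensen's inequality and (4) give the two bounds. Finally, $\beta_j=\Theta_{jj}\,E\,\mathrm{Cov}(f,X_j\mid X_{S\setminus\{j\}})$. This is nonzero if $f$ is monotone and depends on $x_j$.

(b) Put $v=\sum_AP(A)\mathrm{Var}_A(f_j)$. Then $v\ge v_j:=E\,\mathrm{Var}(f_j\mid X_{S\setminus\{j\}})$, and $v_j>0$ because $\Sigma\succ0$. For any $h$ of bounded variation, (3) gives
$$\frac{\mathrm{TV}(h)}2\sum_AP(A)\,g_j(f_j;A)\ge\sum_AP(A)\,\mathrm{Cov}_A(f_j,h)\ge v-\sqrt v\,\|f_j-h\|_{L^2}.$$
By (8), $g_*(A)\ge(1-K\mu_{\rm in})\,g_j(f_j;A)$. Taking $h=f_j$ gives the explicit bound. In general, any $h$ with $\|f_j-h\|_{L^2}\le\sqrt{v_j}/2$ gives a positive bound that does not depend on the partition. ∎

*Proof of Proposition 1.* (a) Suppose $w_k$ has two nonzero entries. Let $f$ be the residual of $(w_k^TX_S)^2$ after projecting onto the span of $1$ and the $X_j^2$, $j\in S$. Then $f\ne0$, since $w_kw_k^T$ is not diagonal. As $f$ is a centered quadratic form, $E[f\mid X_j]$ is a multiple of $X_j^2-1$. For $j\in S$ it vanishes by orthogonality, so $g_j=0$ at the root. However, $\mathrm{Cov}(f,X_k^2)=Ef^2>0$, so $g_k>0$.

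Conversely, if $w_k=0$ then $g_k(A)=0$ in every $S$-cell. Suppose instead that $X_k=wX_j+\sigma Z_k$ with $w\ne0$. For a cut $t$, let $h(x)=\Phi((wx-t)/\sigma)$ and $\alpha=E_Ah(X_j)$. Let $F$ be the distribution function of $X_j$ in $A$. Then $|h'|$ is a positive probability density, and $\int F|h'|$ equals $\alpha$ or $1-\alpha$. By strict concavity,
$$\int\sqrt{F(1-F)}\,|h'|<\sqrt{\alpha(1-\alpha)}.$$
Apply (3) at the optimal $t$. It gives $g_k(A)<g_j(A)$ unless both scores vanish.

(b) Take $p=s+1$, $\Sigma_{SS}=I$ and $w_k=(a/s,\dots,a/s)$, and let $s\to\infty$. For $i,j\in S$ we have $\Pi_{jk}=(1+o(1))a/s$ and $\Pi_{ij}=O(s^{-2})$. The Frobenius norm of $\Pi$ tends to zero. So each entry of
$$(I-\Pi)^{-1}-I-\Pi=\Pi(I-\Pi)^{-1}\Pi$$
is at most twice the product of the Euclidean norms of the corresponding rows of $\Pi$. These norms are $O(1/s)$ for rows in $S$ and $O(s^{-1/2})$ for row $k$. It follows that $\mu_{\rm in}\to0$ and $\mu_{\rm out}\to a$.

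Since $aK>1$, there is a smooth compactly supported $\chi$ with $0\le\chi\le\sqrt V$ and $2a\varphi(0)\int\chi>1$. Let $f_j=-\chi'/\varphi$ for all $j\in S$. Then $\mathrm{Cov}(f,1\{X_j>t\})=\chi(t)$, so $g_j\le1$ at the root. Put $b=a/\sqrt{s^2-a^2}$, so that $P(X_k>0\mid X_j=x)=\Phi(bx)$. The cut of $X_k$ at zero gives
$$g_k\ge2s\int\chi(x)\,b\,\varphi(bx)\,dx\longrightarrow2a\varphi(0)\int\chi>1 .$$

(c) Let $(X_1,X_3)$ and $(X_2,X_4)$ be independent pairs, each with correlation $-1+\delta$. Let $X_k=w(X_1+X_2)+\sigma Z_k$ with $w>0$ small, so that $\theta=2w$. The function
$$f=\sin x_1\sin x_2+x_1+x_2+x_3+x_4$$
is monotone. As $\delta\to0$, its $L^2$ distance to $\sin X_1\sin X_2$ tends to zero. That product has zero conditional mean given any one of $X_1,\dots,X_4$, so $g_*\to0$ at the root. Its conditional mean given $X_k$ is nonconstant and does not depend on $\delta$. Hence $g_k$ stays bounded away from zero. ∎
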